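# Causal Decomposition of Group Disparities with Many Treatment Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Elwert trace a binary treatment's contribution to a group disparity to three components: prevalence, effect, and selection. Many treatments of interest, such as colleges, hospitals and employers, have a very large number of levels. We determine how accurately the three components can be estimated from $n$ observations per group when there are $K$ unordered levels. We assume conditional ignorability, bounded outcomes, treatment probabilities of order $1/K$, and $r$ covariates whose density is bounded away from zero. The rescaled propensity scores and the density have known Hölder smoothness $\alpha$, and the outcome regressions have known smoothness $\beta$.

For all $\alpha,\beta>0$, each component can be estimated at rate $n^{-1/2}$ if and only if $K=O(n^{1-r/(2\alpha+2\beta)})$. It can be estimated at some polynomial rate if and only if $K=O(n/\log n)$, and consistently if and only if $K\le n^{1+o(1)}$. Strictly inside the first boundary we give efficient estimators. For $\beta\le\alpha+1$ and $K\le n^{1-c}$, we find the minimax rate up to constants, or up to one logarithm for exceptional ratios $\alpha/\beta$. As $\log K/\log n$ increases to one, this rate passes through infinitely many phases, and its exponent tends to $\alpha/(2\alpha+r)$ rather than zero.

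## 1 Introduction

A disparity between two groups can depend on who is matched with which institution. Do the children of affluent parents earn more because they attend better colleges, or because they attend the colleges that suit them? Are minority patients treated at worse hospitals, or at hospitals poorly equipped for their conditions?

Yu and Elwert (2025) gave such questions a causal formulation for a binary treatment. Their main innovation is the selection component, which measures how much better one group sorts into treatment on its gains. They put non-binary treatments first among their directions for further work. Writing the decomposition for $K$ levels is easy. The difficulty is statistical, because each level has its own propensity score and outcome regression, and only about $n/K$ people from whom to learn them.

Three lines of research bear on this problem.

First, Heiler and Knaus (2023) estimate the effect of randomly assigning treatment versions and let the number of versions grow. Like Yu and Elwert, they use double machine learning (Chernozhukov et al. 2018) and give sufficient conditions on the nuisance estimators.

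Second, Kramer, Kennedy and Opper (2026) study the vector of level-specific mean potential outcomes. Without sparsity its mean squared error is at least of order $K/n$. This does not settle the accuracy of averages across levels.

Third, higher-order influence functions give minimax rates for a binary treatment when the design is smooth enough (Robins et al. 2008, 2009, 2017). Those rates have one parametric and one nonparametric phase.

In this article, we find the limits of the decomposition as a function of $K$. We assume ignorability, levels of comparable size, and Hölder smoothness in the covariates. Nothing is assumed to link the outcome regressions of different levels. There are three results.

1. We find the minimax rate when $\beta\le\alpha+1$ and $K\le n^{1-c}$. It has infinitely many phases. In phase $p$, the effective sample size is the number of sets of $p+1$ people who share a level. The rate is never slower than $n^{-\alpha/(2\alpha+r)}$, even with only $n^{0.01}$ people per level.
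2. For all $\alpha,\beta$, we find the largest order of $K$ that permits $\sqrt n$-estimation. It is close to $n$ for very smooth functions. By contrast, the usual product-rate condition, applied to each level, cannot be met once $K\ge\sqrt n$.
3. For all $\alpha,\beta$, we find the boundaries for polynomial rates and for consistency. The decomposition can remain consistently estimable when there are more levels than people.

Section 2 defines the estimands, and Section 3 states the results. Section 4 works through an example, and Section 5 discusses limitations. The appendices contain all proofs.

## 2 Estimands

### 2.1 Decomposition

Let $g\in\{a,b\}$ index the groups, and let $\mathbb E_g$ denote expectation within group $g$. The treatment is $D\in\{0,1,\dots,K\}$, where $0$ means untreated. Write $Y^d$ for the potential outcomes, $\tau^d=Y^d-Y^0$ for the individual effects, and $w_{dg}=\Pr_g(D=d)$ for the treatment shares.

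**Assumption 1 (SUTVA).** $Y=Y^D$.

Under this assumption,

$$
\begin{aligned}
\mathbb E_aY-\mathbb E_bY={}&\underbrace{\mathbb E_aY^0-\mathbb E_bY^0}_{\text{Baseline}}
+\underbrace{\sum_{d\ge1}(w_{da}-w_{db})\,\mathbb E_b\tau^d}_{\text{Prevalence}}
+\underbrace{\sum_{d\ge1}w_{da}(\mathbb E_a\tau^d-\mathbb E_b\tau^d)}_{\text{Effect}}\\
&+\underbrace{\sum_{d\ge1}\big[\operatorname{Cov}_a(\mathbf 1\{D=d\},\tau^d)-\operatorname{Cov}_b(\mathbf 1\{D=d\},\tau^d)\big]}_{\text{Selection}} .
\end{aligned}\tag{1}
$$

The case $K=1$ is Yu and Elwert's unconditional decomposition.

### 2.2 Interventional interpretation

Put $\xi_{dg}=\mathbb E_gY^d$ and

$$\theta_{gg'}=\sum_{d=0}^K w_{dg'}\,\xi_{dg}.$$

This is the mean outcome in group $g$ when its members receive treatments drawn at random from group $g'$. In these terms,

$$
\begin{aligned}
\text{Selection}&=(\mathbb E_aY-\theta_{aa})-(\mathbb E_bY-\theta_{bb}),\\
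\text{Prevalence}&=\theta_{ba}-\theta_{bb},\\
\text{Effect}&=\theta_{aa}-\theta_{ba}-(\xi_{0a}-\xi_{0b}).
\end{aligned}\tag{2}
$$

Yu and Elwert's sequence of interventions therefore carries over. Shuffling treatments within each group removes selection. Giving group $b$ the shares of group $a$ then removes prevalence. Withdrawing treatment removes the effect component.

### 2.3 Comparison with prior work

We do not regard (1) as new in substance. Related contrasts between actual and random assignment appear in Graham, Imbens and Ridder (2014), Imai and Li (2023), and Heiler and Knaus (2023, 2025).

Heiler and Knaus also show that collapsing levels changes the meaning of an analysis. Here it can change the reported mechanism entirely. Suppose there are two equally common types of student and two colleges. College $d$ adds $1$ to the outcome of type $d$ and subtracts $1$ from that of the other type. Half of each type attends college. Attendees choose the matching college with probability $3/4$ in group $a$ and $1/2$ in group $b$.

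Treatment then contributes $1/4$ to the disparity, all through selection. If treatment is coded as "any college," the same $1/4$ is reported as an effect component, and selection is reported as zero.

## 3 Identification, estimation, and inference

We observe independent samples of $n$ i.i.d. copies of $(X,D,Y)$ from each group. The covariates $X\in[0,1]^r$ have density $f_g$. Let $\pi(d,x,g)=\Pr_g(D=d\mid X=x)$ and $\mu(d,x,g)=\mathbb E_g(Y\mid D=d,X=x)$. Define

$$t_{0g}=\pi(0,\cdot,g)f_g,\qquad t_{dg}=K\pi(d,\cdot,g)f_g\quad(d\ge1),\qquad m=n/K.$$

The Hölder norm $\|v\|_{C^s}$ is the maximum of the sup norms of all derivatives of order less than $s$ and the $(s-\lceil s\rceil+1)$-Hölder constants of those of order $\lceil s\rceil-1$. Fix $\alpha,\beta>0$, $0<\eta\le1/4$ and $L\ge1$.

**Assumption 2 (Conditional ignorability).** $Y^d$ is independent of $D$ given $X$ in each group, for every $d$.

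**Assumption 3 (Overlap).** $t_{dg}\ge\eta$ for all $d,g$.

**Assumption 4 (Smoothness).** $|Y|\le1$, $\|t_{dg}\|_{C^\alpha}\le L$ and $\|\mu(d,\cdot,g)\|_{C^\beta}\le L$ for all $d,g$.

Up to constants, the conditions on $t_{dg}$ say that $f_g$, $\pi(0,\cdot,g)$ and $K\pi(d,\cdot,g)$ are $\alpha$-smooth and bounded away from zero. Each level $d\ge1$ thus has an expected count of order $m$. Heiler and Knaus (2023) and Kramer et al. (2026) use similar conditions on level sizes. The assumptions identify $\xi_{dg}=\int\mu(d,x,g)f_g(x)\,dx$.

Let $\Psi$ be any one of the prevalence, effect and selection components. Its minimax risk is

$$\mathcal R_{n,K}=\inf_{\hat\Psi}\ \sup\ \{\mathbb E(\hat\Psi-\Psi)^2\}^{1/2},$$

where the supremum is over all laws satisfying Assumptions 1–4. **Every statement about $\mathcal R_{n,K}$ holds for each of the three components.** The baseline involves only level $0$ and obeys the upper bounds for $K=1$.

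Bounds are asserted for sufficiently large $n$. Constants and estimators may depend on $\alpha,\beta,r,\eta,L$. Constants do not depend on $n$ or $K$.

### 3.1 The minimax rate

For integers $p\ge1$, define

$$
\lambda_p=\begin{cases}\alpha+\dfrac\beta p,&(p-1)\beta\le p\alpha,\\[2mm]
\dfrac{\beta\{\beta+(p-1)\alpha\}}{p\beta-\alpha},&(p-1)\beta>p\alpha,\end{cases}
\qquad \rho_p=(nm^p)^{-\lambda_p/(2\lambda_p+r)},\tag{3}
$$

and put $\rho_0=n^{-1/2}$. We have $\lambda_1=\alpha+\beta$ and $\alpha<\lambda_p\le\alpha+\beta/p$.

**Theorem 1 (Minimax rate).** Fix $c_0>0$, on which constants may also depend, and let $K\le n^{1-c_0}$.

(i) For all $\alpha,\beta>0$, $\ \mathcal R_{n,K}\gtrsim\max_{p\ge0}\rho_p$.

(ii) If $\beta\le\alpha+1$ and $\alpha/\beta\notin\{\frac12,\frac23,\frac34,\dots\}$, then

$$\mathcal R_{n,K}\asymp\max_{p\ge0}\rho_p .$$

If $\beta\le\alpha+1$ and $\alpha/\beta$ is one of these ratios, the upper bound holds with an extra factor $\log n$.

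The quantity $nm^p=Km^{p+1}$ is the order of the number of $(p+1)$-tuples of people who share a level. In the lower bound for $\rho_p$, any $p$ people at one level have the same joint distribution under the two hypotheses. Only larger tuples carry information.

For $K=1$ and $\beta\le\alpha$, the formula reduces to the familiar rate of Robins et al. (2009). How a rough design affects rates for a binary treatment is a separate question (Robins et al. 2008; see Hou and Li 2026 for conditional effects), and we claim no priority for bounded $K$. With growing $K$, new phases appear at every degree of smoothness.

**Corollary 1 (Phases).** Let $m\asymp n^\gamma$ with $0<\gamma\le1$.

(i) For all $\alpha,\beta>0$, $\mathcal R_{n,K}\lesssim n^{-\alpha/(2\alpha+r)}$. No larger exponent is valid for every $\gamma>0$. If $\beta\le\alpha+1$, the minimax exponent has infinitely many linear pieces in $\gamma$.

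(ii) If $\beta\le\alpha$, define

$$\gamma_p=\frac{\beta r}{2(\beta+p\alpha)\{\beta+(p-1)\alpha\}+\alpha r\,p(p-1)},\qquad p\ge1.$$

Then $\mathcal R_{n,K}\asymp n^{-1/2}$ for $\gamma\ge\gamma_1$, and $\mathcal R_{n,K}\asymp\rho_p$ for $\gamma_{p+1}\le\gamma\le\gamma_p$.

The estimator accepts a large variance at each level in return for a very small bias. Averaging over levels then reduces the variance. It is built by expanding $\xi_{dg}$ into multilinear terms at many resolutions, a device used for integral functionals by Kerkyacharian and Picard (1996) and Robins et al. (2008). We estimate a term only when its possible size exceeds its standard error *after* averaging.

### 3.2 Root-$n$ inference

For fixed $K$, the efficient influence function of $\theta_{gg'}$ follows by the product rule from those of $\xi_{dg}$ and $w_{dg'}$. It has one part for group $g$ and one for group $g'$:

$$
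\phi_{gg'}=\frac{w_{Dg'}}{\pi(D,X,g)}\{Y-\mu(D,X,g)\}+\sum_{d=0}^Kw_{dg'}\mu(d,X,g)-\theta_{gg'},
\qquad \chi_{gg'}=\xi_{Dg}-\theta_{gg'} .
$$

Both parts are bounded uniformly in $K$. Let $\mathbb P_n^g$ denote the sample average in group $g$.

**Theorem 2 (Root-$n$ boundary and efficiency).** Let $\alpha,\beta>0$, let $K=K_n$ be any sequence, and put $K_n^*=n^{1-r/(2\alpha+2\beta)}$.

(i) $\mathcal R_{n,K}=O(n^{-1/2})$ if and only if $K=O(K_n^*)$.

(ii) If $K=o(K_n^*)$, there are estimators such that, uniformly over the model,

$$\hat\theta_{gg'}-\theta_{gg'}=\mathbb P_n^g\phi_{gg'}+\mathbb P_n^{g'}\chi_{gg'}+o_p(n^{-1/2}).$$

All four components then have estimators that are asymptotically linear with their efficient influence functions. Wald intervals are asymptotically valid whenever the corresponding efficiency bound stays away from zero.

For comparison, the best rates for the nuisance functions of one level are $m^{-\alpha/(2\alpha+r)}$ and $m^{-\beta/(2\beta+r)}$ (Stone 1982). Their product is at least $1/m$. Requiring it to be $o(n^{-1/2})$ therefore forces $K=o(\sqrt n)$, however smooth the functions are.

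### 3.3 Very many levels

**Theorem 3 (Polynomial rates and consistency).** Let $\alpha,\beta>0$ and $K\ge1$, and put

$$\Lambda=\frac{\log n}{\log(2+K\log n/n)} .$$

There are constants $c,C>0$ such that

$$c\exp(-C\Lambda)\le\mathcal R_{n,K}\le C\exp(-c\Lambda).$$

Consequently, $\mathcal R_{n,K}=O(n^{-\epsilon})$ for some $\epsilon>0$ if and only if $K=O(n/\log n)$. Moreover, $\mathcal R_{n,K}\to0$ if and only if $K\le n^{1+o(1)}$.

## 4 Illustration

Suppose students are described by one test score and the nuisance functions are Lipschitz, so that $r=\alpha=\beta=1$. Then $\gamma_p=1/\{p(3p+1)\}$. With about $n^\gamma$ students per college, the minimax rates are as follows.

| Students per college | Minimax rate |
|---|---|
| $1/4\le\gamma\le1$ | $n^{-1/2}$ |
| $1/14\le\gamma\le1/4$ | $n^{-2(1+\gamma)/5}$ |
| $1/30\le\gamma\le1/14$ | $n^{-3(1+2\gamma)/8}$ |
| $1/52\le\gamma\le1/30$ | $n^{-4(1+3\gamma)/11}$ |
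| $\gamma\downarrow0$ | exponent tends to $1/3$ |
| $m\asymp1$ | $\exp\{-\Theta(\log n/\log\log n)\}$ |

The product-rate condition allows $o(n^{1/4})$ colleges here. Efficient inference is in fact possible with $o(n^{3/4})$ colleges, and the exponent $3/4$ cannot be improved.

## 5 Discussion

Under Assumptions 1–4, the contribution of sorting to a disparity can be learned long after the effects of individual institutions have become too noisy to use. A large number of levels is therefore not in itself a reason to collapse the treatment.

Several limitations remain. For $\beta>\alpha+1$, we have the three boundaries and a lower bound, but not the exact rate between the boundaries. When $n/K$ is smaller than every positive power of $n$, Theorem 3 determines only the order of the logarithm of the risk. The estimators use known smoothness and many sample splits, and we have not studied their finite-sample behavior. We do not treat levels of very unequal size or Yu and Elwert's conditional decomposition. Finally, ignorability confines selection to gains that the covariates predict.

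# Appendices

## Appendix A. Proofs for Section 2

By Assumption 1, $Y=Y^0+\sum_{d\ge1}\mathbf 1\{D=d\}\tau^d$. Also $\theta_{gg'}=\mathbb E_gY^0+\sum_{d\ge1}w_{dg'}\mathbb E_g\tau^d$. Hence

$$\mathbb E_gY-\theta_{gg}=\sum_{d\ge1}\operatorname{Cov}_g(\mathbf 1\{D=d\},\tau^d).$$

This gives (2). Adding its three lines to the baseline gives (1). ∎

## Appendix B. Tools for the upper bounds

Fix $g,g'$ and write $w_d=w_{dg'}\le L/K$. Write $t_d,\mu_d,f$ and $\xi_d=\int\mu_df$ for the quantities in group $g$. By (2), it suffices to estimate $\sum_{d=1}^Kw_d\xi_d$. Level $0$ is handled by the same constructions with $K=1$, and $\mathbb E_gY$ by a sample mean. Note that $\|f\|_{C^\alpha}\le2L$.

When bounding risk, we truncate the final estimate to $[-1,1]$. Events of probability $O(1/n)$ can then be ignored.

### B.1. Sample splitting

Divide each sample into three parts of equal size, up to rounding.

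The first part supplies pilot estimates. Suppose $m\ge n^{c_0}$. Form histogram estimates of $t_d$ and cell averages for $\mu_d$ on cubes of volume of order $m^{-1/2}$. By Bernstein's inequality, a given cell has stochastic error above $m^{-1/8}$ with probability at most $C\exp(-cm^{1/4})$.

Replace each estimate by the nearest element, in sup norm, of a finite $1/n$-net of the relevant Hölder ball. For $t_d$, include the constraint $t_d\ge\eta$. This at most doubles the error, up to $1/n$. Estimate $f$ in the same way, using cubes of volume of order $n^{-1/2}$. This last pilot needs no condition on $m$.

The second part, in group $g'$, supplies the sample shares $\hat w_d$. The term $\sum_d(\hat w_d-w_d)\xi_d$ is a centered average of bounded variables, so its root mean square is $O(n^{-1/2})$. It remains to estimate $\sum_d\hat w_d\xi_d$.

When $m\ge n^{c_0}$, a union bound shows that, with probability $1-O(1/n)$,

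$$
\|\hat t_d-t_d\|_\infty+\|\hat\mu_d-\mu_d\|_\infty+\|\hat f-f\|_\infty+K|\hat w_d-w_d|\lesssim n^{-c}\quad\text{for all }d.\tag{4}
$$

Appendices C and E condition on the first two parts and on (4).

From the third part, fill $J_0$ disjoint folds with independent Poisson numbers of observations, each of mean $n'=n/(6J_0)$. The part is large enough except with probability $\exp(-cn)$, so we may analyze the folds as independent Poisson processes. Within a fold, different treatment levels are independent.

Suppressing $d$, put

$$T=t/\hat t,\qquad e=1-T,\qquad B=\mu T.$$

The functions $T$ and $e$ have bounded $C^\alpha$ norm, and $B$ has bounded $C^s$ norm, where $s=\min(\alpha,\beta)$. Each fold gives the random measures

$$
\hat T=\frac K{n'}\sum_{i:D_i=d}\frac{\delta_{X_i}}{\hat t(X_i)},\qquad
\hat B=\frac K{n'}\sum_{i:D_i=d}\frac{Y_i\,\delta_{X_i}}{\hat t(X_i)},\qquad
\hat e=dx-\hat T,\qquad \hat F=\frac1{n'}\sum_i\delta_{X_i}.
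$$

Their mean densities are $T,B,e,f$. The integral of a function $v$ has variance $\lesssim\|v\|_2^2K/n'$ against any of the first three, and $\lesssim\|v\|_2^2/n'$ against $\hat F$.

### B.2. Variance after averaging

**Lemma 1.** Let $J_0$ be bounded and $\max_d\hat w_d\lesssim1/K$. For each $d$, let $\hat\nu_0,\dots,\hat\nu_j$ be combinations of $dx,\hat T,\hat B$ with bounded coefficient functions. Compute them on distinct folds, assigned in the same way for all $d$. One of them may also include a bounded multiple of $\hat F$, computed on a fold of its own.

For a bounded kernel $\kappa_d$, put $U_d=\int\kappa_d\,d\hat\nu_0\cdots d\hat\nu_j$. For $S\subseteq\{0,\dots,j\}$, let $\kappa_{d,S}$ be $\kappa_d$ integrated against the means of the measures outside $S$. Then $U_d$ is unbiased for $\kappa_{d,\emptyset}$, and

$$\operatorname{Var}\Big(\sum_d\hat w_dU_d\Big)\lesssim\frac1n\sum_{S\ne\emptyset}m^{1-|S|}\max_d\|\kappa_{d,S}\|_2^2 .$$

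*Proof.* Write each measure as its mean, plus level-specific noise, plus any noise from $\hat F$, and expand the product. Consider a term with noise in the positions $S$. Conditioning successively on the folds bounds its second moment by $Cm^{-|S|}\|\kappa_{d,S}\|_2^2$.

If the term contains level-specific noise, its versions for different $d$ are centered and uncorrelated. Averaging then contributes the factor $\sum_d\hat w_d^2\lesssim m/n$. The only other random term has the noise from $\hat F$ alone. Its weighted average has variance $\lesssim n^{-1}\max_d\|\kappa_{d,S}\|_2^2$. ∎

### B.3. Projections

Let $P_k$ be the orthogonal projection in $L^2(dx)$ onto functions that are polynomials of degree at most $\lceil\alpha+\beta\rceil$ on each dyadic cube of side $2^{-k}$. Its kernel is bounded by a constant times

$$\Gamma_k(x,y)=2^{rk}\,\mathbf 1\{x,y\text{ lie in the same such cube}\}.$$

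Write $v_k=P_kv$ and $\Delta_k=P_k-P_{k-1}$, with $P_{-1}=0$. The kernel of $\Delta_k$ is $O(\Gamma_{(k-1)_+})$. For $s'\le\alpha+\beta$, Taylor's theorem gives

$$\|v-v_k\|_\infty+\|\Delta_kv\|_\infty\lesssim2^{-s'k}\|v\|_{C^{s'}}.$$

These facts also hold for any larger fixed degree.

## Appendix C. Upper bound in Theorem 1

Assume $\beta\le\alpha+1$. In this appendix, subscripts on $T,B,e,f$ denote projections.

### C.1. A cancellation

Put $A_k=B_k-\mu T_k$ and $A_{-1}=0$. We claim that

$$\|A_k\|_\infty\lesssim2^{-\beta k},\tag{5}$$

even though $B$ and $T$ may be rougher than $\mu$. This is a commutator estimate of the kind used by Bony (1981).

We have $A_k(x)=P_k[\{\mu-\mu(x)\}T](x)$. Let $q_1$ and $q_2$ be the Taylor polynomials at $x$ of $\mu-\mu(x)$ and $T$, of degrees $\lceil\beta\rceil-1$ and $\lceil\alpha\rceil-1$. Since $|q_1(y)|\lesssim|y-x|$,

$$\{\mu(y)-\mu(x)\}T(y)=q_1(y)q_2(y)+O(|y-x|^\beta+|y-x|^{1+\alpha}).$$

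The projection reproduces $q_1q_2$, which vanishes at $x$. This proves (5).

Define

$$C_M=B_MT_{M-1}-B_{M-1}T_M,\qquad W_{\ell,M}=(B-B_M)\Delta_\ell T-(T-T_M)\Delta_\ell B .$$

Substituting $B_k=\mu T_k+A_k$ gives

$$C_M=A_MT_{M-1}-A_{M-1}T_M,\qquad W_{\ell,M}=-A_M\Delta_\ell T-(T-T_M)(A_\ell-A_{\ell-1}).$$

Hence

$$\|C_M\|_\infty\lesssim2^{-\beta M},\qquad\|W_{\ell,M}\|_\infty\lesssim2^{-\beta M-\alpha\ell}+2^{-\beta\ell-\alpha M}.\tag{6}$$

Also $C_M=\sum_{\ell<M}(\Delta_MB\,\Delta_\ell T-\Delta_MT\,\Delta_\ell B)$. The resulting double series converges absolutely, so for $N\ge0$,

$$\sum_{M>N}C_M=\sum_{\ell\ge0}W_{\ell,N\vee\ell}.\tag{7}$$

### C.2. Expansion of the target

By (4), $\|e_M\|_\infty\lesssim n^{-c}$ for all $M$. Telescoping $B_M/T_M\to\mu$ gives

$$\xi=\int\frac{fB_0}{T_0}+\sum_{M\ge1}\int\frac{fC_M}{T_MT_{M-1}} .$$

Replace each $1/T_M$ by $\sum_{i<J}e_M^i$. By (6), a sufficiently large fixed $J$ makes the total error $O(1/n)$.

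The factor multiplying $f$ in the $M$th integral is now a piecewise polynomial at resolution $M$, of degree at most $2J\lceil\alpha+\beta\rceil$. For $f$ alone, we use projections of this larger degree. We may then replace $f$ by $f_M$ without error. The term with $M=0$ is a finite sum of multilinear forms with bounded kernels. By Lemma 1, its weighted average over levels is estimated without bias and with variance $O(1/n)$.

For the remaining terms, fix $i,i'<J$ and put $j=1+i+i'$. There are boundedly many such pairs, so we treat one. Expand $f_Me_M^ie_{M-1}^{i'}$ into the products

$$H_{\mathbf k}=\Delta_{k_1}f\,\Delta_{k_2}e\cdots\Delta_{k_j}e,\qquad\|H_{\mathbf k}\|_\infty\lesssim2^{-\alpha|\mathbf k|},$$

where $|\mathbf k|=\sum_uk_u$. Put $\bar k=\max_uk_u$. A given $\mathbf k$ appears exactly when $M>N$, for an integer $N=N(\mathbf k)\ge0$ equal to $\bar k-1$ or $\bar k$. By (7), the contribution of the pair $(i,i')$ to $\xi$ is

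$$\sum_{\mathbf k}\sum_{\ell\ge0}Z(\mathbf k,\ell),\qquad Z(\mathbf k,\ell)=\int H_{\mathbf k}W_{\ell,N\vee\ell}.$$

Write $\mathbf x=(\mathbf k,\ell)$ and $\bar x=\bar k\vee\ell$. Equations (6) and (7) give two bounds:

$$
\begin{aligned}
\Big|\sum_\ell Z(\mathbf k,\ell)\Big|&\lesssim2^{-E_1},& E_1&=\alpha|\mathbf k|+\beta\bar k,\\
|Z(\mathbf k,\ell)|&\lesssim2^{-E_2},& E_2&=\alpha|\mathbf k|+\min(\beta\bar x+\alpha\ell,\ \beta\ell+\alpha\bar x).
\end{aligned}\tag{8}
$$

### C.3. Estimation of one term

Let $M=N\vee\ell$. Each $Z$ is a difference of two integrals of the form

$$\int\nu_0\,(I-P_M)\Big[\prod_{u=1}^{j+1}\Delta_{x_u}\nu_u\Big],\qquad \nu_u\in\{f,e,T,B\},\quad x_u\le M+1.$$

Define $\hat Z$ by substituting the corresponding random measures from distinct folds. This needs at most $2J+1$ folds.

To apply Lemma 1, write $\Gamma^u=\Gamma_{(x_u-1)_+}$. Each $\Gamma^u(\cdot,y)$ is constant on cubes of resolution $M$. Integrating out a position $u\ge1$ produces the factor $\Delta_{x_u}\nu_u=O(2^{-sx_u})$. Therefore, if $0\in S$,

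$$|\kappa_S|\lesssim\prod_{u\in S\setminus\{0\}}\Gamma^u(y_0,y_u)\prod_{u\notin S}2^{-sx_u}.$$

If $0\notin S$, choose $v\in S$ with $x_v$ largest. Moving $I-P_M$ onto $\nu_0$ produces a factor $O(2^{-sM})=O(2^{-sx_v})$. Because dyadic cubes are nested,

$$\int\prod_{u\in S}\Gamma^u(y,y_u)\,dy=\prod_{u\in S\setminus\{v\}}\Gamma^u(y_v,y_u).$$

So the same bound holds with $y_v$ in place of $y_0$, and with $v$ counted among the positions that contribute $2^{-sx_u}$.

Since $\int\Gamma^u(y,y')^2dy'\le2^{rx_u}$, Lemma 1 gives

$$\operatorname{Var}\Big(\sum_d\hat w_d\hat Z_d(\mathbf x)\Big)\lesssim V(\mathbf x)^2:=\frac1n\prod_{u=1}^{j+1}\Big(2^{-2sx_u}+\frac{2^{rx_u}}m\Big).\tag{9}$$

### C.4. The estimator

Retain $\mathbf k$ if $\sum_\ell\min(V,2^{-E_2})\le2^{-E_1}$. For a retained $\mathbf k$, include $\sum_d\hat w_d\hat Z_d(\mathbf k,\ell)$ if $V\le2^{-E_2}$. Omit all other terms. Only finitely many terms are included, because $V\ge(nm^{j+1})^{-1/2}$.

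Put $E_*=\max(E_1,E_2)$. By (8), (9) and Minkowski's inequality, the root mean squared error is at most a constant times

$$\sum_{\mathbf k}\min\Big\{2^{-E_1},\sum_\ell\min(V,2^{-E_2})\Big\}\le\sum_{\mathbf x}\min(V,2^{-E_*}).$$

For a set $S$ of $p$ coordinates of $\mathbf x$, let $\sigma$ and $\sigma'$ be the sums of the coordinates inside and outside $S$. Then $V\le\sum_SV_S$, where

$$V_S=(nm^p)^{-1/2}\,2^{r\sigma/2-s\sigma'} .$$

It suffices to bound $\sum_{\mathbf x}\min(V_S,2^{-E_*})$ for each $S$. For $S=\emptyset$, the sum is $O(n^{-1/2})$.

**Lemma 2.** Let $p\ge1$. For all real $\mathbf x\ge0$, we have $E_*\ge\lambda_p\sigma$. The points with equality and $\sigma'=0$ lie on a single ray if $(p-1)\beta\ne p\alpha$, and in a two-dimensional plane otherwise.

*Proof.* Since $E_*$ is nondecreasing in every coordinate, we may take $\sigma'=0$.

Suppose first that the coordinate $\ell$ is outside $S$, or that $\beta\le\alpha$, or that $\ell\ge\bar k$. Then $E_1$ or $E_2$ equals $\alpha\sigma+\beta\bar x$. Thus

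$$E_*\ge(\alpha+\beta/p)\sigma\ge\lambda_p\sigma.$$

Equality requires that all coordinates in $S$ agree and that $\lambda_p=\alpha+\beta/p$.

In the remaining case, $\beta>\alpha$, the coordinate $\ell$ is in $S$, and $\ell<\bar k$. In particular $p\ge2$. With $\bar k$ and $\ell$ fixed, $E_*-\lambda_p\sigma$ is strictly decreasing in $|\mathbf k|$, because $\lambda_p>\alpha$. It is therefore smallest at $|\mathbf k|=(p-1)\bar k$. There, with $y=\ell/\bar k$,

$$\frac{E_*}\sigma=\frac{\max\{\beta+(p-1)\alpha,\ p\alpha+\beta y\}}{p-1+y}.$$

This function decreases strictly on $[0,1-\alpha/\beta]$. On $[1-\alpha/\beta,1]$, its derivative has the sign of $(p-1)\beta-p\alpha$. Its minimum over $[0,1]$ is thus $\lambda_p$.

If the sign is positive, the minimum is attained only at $y=1-\alpha/\beta$, and $\lambda_p<\alpha+\beta/p$. If the sign is negative, it is attained only at $y=1$. If the sign is zero, equality still forces the $k_u$ in $S$ to agree. ∎

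The function $\Phi=E_*-\lambda_p\sigma+\sigma'$ is nonnegative, positively homogeneous and piecewise linear on the orthant. Dividing the orthant into finitely many simplicial cones on which $\Phi$ is linear shows that $\Phi(\mathbf x)\gtrsim\operatorname{dist}(\mathbf x,\{\Phi=0\})$.

Define $\sigma_*$ by $2^{-\lambda_p\sigma_*}=\rho_p$. By (3),

$$V_S=\rho_p\,2^{r(\sigma-\sigma_*)/2-s\sigma'},\qquad 2^{-E_*}=\rho_p\,2^{-\lambda_p(\sigma-\sigma_*)-(E_*-\lambda_p\sigma)}.$$

Bound the minimum of these two numbers by a geometric mean with positive weights. Put most of the weight on the first when $\sigma<\sigma_*$, and on the second otherwise. For some $c>0$, this gives

$$\min(V_S,2^{-E_*})\le\rho_p\,2^{-c(|\sigma-\sigma_*|+\Phi)} .$$

If $(p-1)\beta\ne p\alpha$, Lemma 2 shows that $|\sigma-\sigma_*|+\Phi$ is at least a constant times the distance from $\mathbf x$ to a single point. The sum over integer $\mathbf x$ is then $O(\rho_p)$. If $(p-1)\beta=p\alpha$, the point is replaced by a segment of length $O(\log n)$, and the sum is $O(\rho_p\log n)$.

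Finally, each $\rho_p$ is nondecreasing in $K$, so level $0$ contributes no larger error. ∎

## Appendix D. Lower bound in Theorem 1, and Corollary 1

### D.1. A submodel

Let $X$ be uniform and $Y\in\{-1,1\}$ in both groups. In group $a$, set $\pi(d,x,a)=1/(4K)$ for $d\ge1$ and $\mu\equiv0$. In group $b$, set $\mu(0,\cdot,b)=0$ and

$$\pi(d,\cdot,b)=\frac{1+u_d}{2K},\qquad\mu(d,\cdot,b)=\frac{v_d}{1+u_d}\qquad(d\ge1),$$

where $|u_d|,|v_d|\le1/4$ and $\int u_d=0$. Define

$$\Theta=\frac1K\sum_d\int\frac{v_d}{1+u_d},\qquad\Theta'=\frac1K\sum_d\int v_d .$$

By (2), the prevalence and effect components equal $-\Theta/4$, and the selection component equals $(\Theta-\Theta')/2$.

First take every $u_d$ equal to one small, smooth, nonzero function $u$, and take $v_d=\pm cn^{-1/2}(1+u)^2$. Then $\Theta=\pm cn^{-1/2}$ and $\Theta-\Theta'=\mp cn^{-1/2}\int u^2$. The two sample laws have Kullback–Leibler divergence $O(c^2)$. Le Cam's two-point method gives

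$$\mathcal R_{n,K}\gtrsim n^{-1/2}\qquad\text{for every }K.\tag{10}$$

### D.2. Two priors

We use moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2016), at two spatial scales.

Choose a smooth $\varphi$, supported in the open unit cube, with $|\varphi|\le1$, $\int\varphi=0$, and $\int\varphi^i>0$ for all $i\ge2$. For example, take $\varphi=\varphi_1-\varphi_2/2$, where $\varphi_2$ is a nonnegative bump and $\varphi_1$ is a disjoint copy compressed to half the volume. Given $p\ge1$, let $\psi=\varphi^2$ if $p$ is even and $\psi=\varphi^3$ if $p$ is odd.

Take dyadic side lengths $h_1\le h_0\le1$. Let $\tilde\psi$ tile $[0,1]^r$ with copies of $\psi$ on coarse cubes of side $h_0$. Let $\tilde\varphi$ tile it with copies of $\varphi$ on fine cubes of side $h_1$.

A *block* is a pair consisting of a level $d\ge1$ and a coarse cube. Draw an independent fair sign $\zeta$ for each block. Given $\zeta$, draw independently for each of its fine cubes a variable $I\sim\mathrm{Bin}(p,1/2)$ conditioned on $(-1)^I=\zeta$. For $\epsilon,\delta\le1/4$, set

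$$u_d=\epsilon\,(I/p)\,\tilde\varphi,\qquad v_d=\delta\,\zeta\,\tilde\psi .$$

This is the first prior. The second replaces every $v_d$ by $-v_d$, which negates all three components.

For any function $q$, the expectation $\mathbb E\{\zeta q(I/p)\}$ is $(-1/2)^p$ times its $p$th forward difference with step $1/p$. Thus the conditional moments of $I$ of orders below $p$ do not depend on $\zeta$. Taking $q(y)=1/(1+\epsilon\tilde\varphi y)$ gives, under the first prior,

$$\mathbb E\Theta=\delta\epsilon^p\frac{p!}{(2p)^p}\int\frac{\tilde\psi\,\tilde\varphi^{\,p}}{\prod_{i=0}^p(1+\epsilon\tilde\varphi\, i/p)} .\tag{11}$$

Also $\mathbb E\Theta'=0$. Both $\Theta$ and $\Theta'$ are averages over $Kh_0^{-r}$ independent blocks, so

$$\operatorname{Var}\Theta+\operatorname{Var}\Theta'\lesssim\delta^2h_0^r/K.\tag{12}$$

### D.3. Distance between the mixtures

The group-$a$ data have the same law under both priors. Replace the group-$b$ sample by a Poisson sample of mean size $2n$, which contains $n$ observations except with exponentially small probability.

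Give each untreated person an extra label $d\ge1$, with probability proportional to $1-u_d(X)$. This can only add information. An observation is now $(X,d,A,Y)$, with $A=1$ for treated and $A=-1$ for untreated people. Its density relative to the uniform distribution is

$$1+Au_d(X)\pm\mathbf 1\{A=1\}\,Yv_d(X).$$

Blocks are independent. Under either prior, the number $N$ of observations in a block is Poisson with mean $2mh_0^r$. Given $N$, let $L_\pm\ge2^{-N}$ be the two mixture densities.

Expand each density into $3^N$ monomials. Only monomials of odd degree in $v_d$ survive in $L_+-L_-$, and each of these carries a factor $\zeta$. By moment matching, its expectation vanishes unless at least $p$ of its $u_d$ factors lie in one fine cube. Hence

$$|L_+-L_-|\le2\cdot3^N\delta\epsilon^p\,\mathbf 1\{N>p,\text{ and some }p\text{ points share a fine cube}\}.$$

Under the uniform distribution, the event that some $p$ points share a fine cube has probability at most $2^N(h_1/h_0)^{r(p-1)}$. Bound the Kullback–Leibler divergence in each block by the $\chi^2$ divergence, and sum over blocks:

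$$\mathrm{KL}\le4Kh_0^{-r}\,\delta^2\epsilon^{2p}\Big(\frac{h_1}{h_0}\Big)^{r(p-1)}\sum_{N>p}\frac{(72\,mh_0^r)^N}{N!}.\tag{13}$$

Suppose that $\mathrm{KL}\le1/2$ and that the bound in (12) is $o\{(\mathbb E\Theta)^2\}$. With probability tending to one, each component then has magnitude of order $|\mathbb E\Theta|$, with opposite signs under the two priors. By Pinsker's inequality, the sign of any estimator is a test whose two error probabilities sum to at least $1/2$. Therefore

$$\mathcal R_{n,K}\gtrsim|\mathbb E\Theta|.\tag{14}$$

### D.4. Choice of scales

We prove the following for each fixed $\bar p$, with a constant that may depend on $\bar p$:

$$\mathcal R_{n,K}\gtrsim\max_{p\le\bar p}\rho_p\qquad\text{for all }K\le n.\tag{15}$$

This implies Theorem 1(i), because $m\ge n^{c_0}$ and $\lambda_p>\alpha$ make $\rho_p<\rho_0$ for all $p$ above a fixed bound.

Let $p$ attain the maximum in (15). By (10), we may assume $p\ge1$. Take $h_0=h_1$ if $(p-1)\beta\le p\alpha$, and $h_0\asymp h_1^{1-\alpha/\beta}$ otherwise. Choose $h_1$ so that $h_0^\beta h_1^{p\alpha}\asymp\rho_p$. Set $\epsilon=c_1h_1^\alpha$ and $\delta=c_1h_0^\beta$, with $c_1$ small. Both side lengths tend to zero.

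*Smoothness.* We have $\|u_d\|_{C^\alpha}+\|v_d\|_{C^\beta}\lesssim c_1$. The regression is $v_d-v_du_d/(1+u_d)$. Derivatives of order $i\le\lceil\beta\rceil$ of the second term are $O(\delta\epsilon h_1^{-i})$. In both cases $\delta\epsilon\lesssim c_1h_1^\beta$, so that term also has $C^\beta$ norm $O(c_1)$. The priors are therefore supported in the model.

*Separation.* The denominator in (11) tends uniformly to one. The integral tends to $\int\psi\varphi^p>0$ in the first case. In the second case, $p\ge2$ and $h_1/h_0\to0$, so it tends to $\int\psi\int\varphi^p>0$. Thus $\mathbb E\Theta\asymp\rho_p$.

*Divergence.* In both cases $h_0h_1^{p-1}\asymp\rho_p^{1/\lambda_p}$, so (3) gives

$$nm^p\rho_p^2\,(h_0h_1^{p-1})^r\asymp1.\tag{16}$$

We claim that $nm^{p-1}\rho_p^2h_1^{r(p-1)}\gtrsim1$. For $p=1$, this is $\rho_1\ge\rho_0$. For $p\ge2$, the inequality $\rho_p\ge\rho_{p-1}$ gives $nm^{p-1}\rho_p^{2+r/\lambda_{p-1}}\ge1$. The claim then follows from

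$$\rho_p\lesssim h_1^{\beta+(p-1)\alpha}\le h_1^{(p-1)\lambda_{p-1}}.$$

Comparing the claim with (16) yields $mh_0^r\lesssim1$. The sum in (13) is therefore $O\{(mh_0^r)^{p+1}\}$, and (16) gives $\mathrm{KL}\lesssim c_1^2$.

*Concentration.* The bound in (12) equals $\delta^2mh_0^r/n\lesssim\delta^2/n=o(\rho_p^2)$.

Now (14) proves (15). ∎

### D.5. Corollary 1

For (i), apply the upper bound with $\beta$ replaced by $\min(\alpha,\beta)$, and use $\lambda_p>\alpha$.

The exponent of $\rho_p$ is $(1+p\gamma)\lambda_p/(2\lambda_p+r)$. Since $\lambda_p\to\alpha$, the smallest of these exponents tends to $\alpha/(2\alpha+r)$ as $\gamma\downarrow0$. By Theorem 1(i), this exponent cannot be improved for all $\gamma$. No fixed $p$ attains the limit, so the minimizing $p$ tends to infinity.

For (ii), put $s_p=\beta+p\alpha$. The exponent of $\rho_p$ is $(1+p\gamma)s_p/(2s_p+pr)$, including for $p=0$. After clearing denominators, the difference between the exponents for $p$ and $p-1$ has the sign of

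$$\gamma\{2s_ps_{p-1}+\alpha rp(p-1)\}-\beta r.$$

This is the sign of $\gamma-\gamma_p$, and $\gamma_p$ decreases strictly to zero. ∎

## Appendix E. Proof of Theorem 2

*Necessity.* For $K\le n$, (15) gives $\mathcal R_{n,K}\gtrsim\rho_1$. The condition $\rho_1=O(n^{-1/2})$ is equivalent to $m\gtrsim n^{r/(2\alpha+2\beta)}$, that is, to $K=O(K_n^*)$. For $K>n$, the lower bound in Theorem 3, proved independently in Appendix F, gives $\mathcal R_{n,K}\ge n^{-o(1)}$.

*Sufficiency.* Suppose $m\gtrsim n^{r/(2\alpha+2\beta)}$, so that (4) applies. Average the function

$$\sum_d\hat w_d\Big[K\,\mathbf 1\{D=d\}\frac{\hat f(X)}{\hat t_d(X)}\{Y-\hat\mu_d(X)\}+\hat\mu_d(X)\Big]\tag{17}$$

over the whole third part. By (4), this function is bounded and uniformly within $o(1)$ of its version with the true nuisance functions. Its conditional mean is

$$\sum_d\hat w_d\Big(\xi_d-\int v_dz_d\Big),\qquad v=\mu-\hat\mu,\quad z=f-\hat fT .$$

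We estimate the bias by applying the higher-order correction of Robins et al. (2008) at each level.

Let $\Pi$ be the orthogonal projection in $L^2(\hat t\,dx)$ onto the range of $P_M$. Its kernel $\Pi(x,y)$ with respect to $\hat t\,dy$ is $O(\Gamma_M)$, since $\eta\le\hat t\le L$. Let $\Pi e$ denote the operator $h\mapsto\Pi(eh)$, whose norm is $O(n^{-c})$. Put

$$\omega=\sum_{j\ge0}(\Pi e)^j\,\Pi(z/\hat t).$$

Then $\Pi(T\omega-z/\hat t)=0$. So $\omega$ is the projection of $z/t$ in $L^2(t\,dx)$ onto the same space. Since $v$ has bounded $C^\beta$ norm and $z/t$ has bounded $C^\alpha$ norm,

$$\int vz-\int vt\,\omega=\int(v-P_Mv)(z/t-\omega)\,t=O(2^{-(\alpha+\beta)M}).$$

A fixed number of terms of the series approximates $\int vt\,\omega$ to within $O(1/n)$. The $j$th term is

$$\int(vt)(y_0)\prod_{u=1}^j(\hat te)(y_u)\;z(y_{j+1})\prod_{u=0}^j\Pi(y_u,y_{u+1})\,dy_0\cdots dy_{j+1}.$$

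Estimate it by substituting $\hat t(\hat B-\hat\mu\hat T)$ for $vt$, $\hat t\hat e$ for $\hat te$, and $\hat F-\hat f\hat T$ for $z$, with folds as in Lemma 1.

The kernel is $O(2^{rM(j+1)})$ and vanishes unless all its arguments lie in one cube. Hence $\|\kappa_S\|_2^2\lesssim2^{rM(|S|-1)}$. When $|S|=1$, at least one of $vt$ and $z$ is integrated out, which gives an additional factor $n^{-2c}$. If $2^{rM}\le m$, the resulting estimate of $\sum_d\hat w_d\int v_dz_d$ therefore has root mean squared error at most a constant times

$$2^{-(\alpha+\beta)M}+n^{-1/2}\{n^{-c}+(2^{rM}/m)^{1/2}\}.\tag{18}$$

Add this estimate to the average of (17). Taking $2^{rM}\asymp m$ makes (18) of order $n^{-1/2}$, which proves (i).

If $K=o(K_n^*)$, choose $M$ with $n^{r/(2\alpha+2\beta)}\ll2^{rM}\ll m$. Then (18) is $o(n^{-1/2})$. After level $0$ is added, the estimation error equals the average of $\phi_{gg'}$ over the third part, plus the average of $\chi_{gg'}$ over the second part, plus $o_p(n^{-1/2})$. Averaging over the three cyclic rotations of the parts gives the expansion in (ii).

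The same argument applies to $\xi_{0g}$, and (2) transfers it to the components. The influence functions are uniformly bounded, so the Lindeberg theorem applies when their variances stay away from zero. Substituting the pilots, with $\int\hat\mu_d\hat f$ for $\xi_d$, estimates them uniformly by (4). This gives consistent variance estimates. ∎

## Appendix F. Proof of Theorem 3

Put $z=(\log n)/m$, so that $\Lambda=\log n/\log(2+z)$.

### F.1. Upper bound

If $K\le\sqrt n$, then $\Lambda\asymp\log n$, and Theorem 1 with $\beta$ replaced by $\min(\alpha,\beta)$ suffices. The same bound handles level $0$. Assume now that $K>\sqrt n$.

Use the constant pilot $\hat t\equiv L$, so that $0\le e\le1-\eta/L$. The pilot $\hat f$ still has error $O(n^{-c})$. For any integer $J\ge1$,

$$\xi=\sum_{j<J}\int\hat fBe^j+O\{n^{-c}+(1-\eta/L)^J\}.$$

In what follows, constants do not depend on $J$. Expand $B$ and each factor $e$ using the $\Delta_k$ of Appendix B.3. The term indexed by $\mathbf k=(k_0,\dots,k_j)$ is at most $C^J2^{-s|\mathbf k|}$ in absolute value.

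Discard the terms with $|\mathbf k|>C_1J$. If $C_1$ is large enough, their sum is at most

$$J\,C^J\,2^{-sC_1J/2}(1-2^{-s/2})^{-J}\le2^{-J}.$$

At most $J2^{(C_1+1)J}$ terms remain. Estimate each by substituting $\hat B$ and $\hat e$ from distinct folds, using $J_0=J$ folds, and call the sum $\hat\xi_d$. For $\hat\nu\in\{\hat B,\hat e\}$,

$$\mathbb E\{\Delta_k\hat\nu(x)\}^2\le C\,2^{rk}(1+J/m).$$

Independence of the folds and Minkowski's inequality give $\mathbb E\hat\xi_d^2\le\{C'(1+J/m)\}^J$.

Given $\hat f$ and $\hat w$, the $\hat\xi_d$ are independent. Also $\mathbb E\sum_d\hat w_d^2\lesssim1/K+1/n\lesssim n^{-1/2}$. The root mean squared error of $\sum_d\hat w_d\hat\xi_d$ is therefore at most a constant times

$$n^{-c}+\exp(-cJ)+n^{-1/4}\{C'(1+J/m)\}^{J/2}.$$

Take $J=\lfloor c_2\Lambda\rfloor$. For small $c_2$, we have $J\le\log n$ and

$$\{C'(1+J/m)\}^J\le\{C'(2+z)\}^J\le n^{1/4}.$$

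Since $\Lambda\lesssim\log n$, the error is $O\{\exp(-c\Lambda)\}$. If $J=0$, then $\Lambda$ is bounded and the claim is trivial.

### F.2. Lower bound

If $z\le1$, then $\Lambda\asymp\log n$ and (10) suffices. Suppose $z>1$.

Use the priors of Appendix D with $h_0=h_1=1$ and with $\epsilon=\delta$ equal to a small constant. Their support lies in the model for every $p$. Let $p$ be the smallest even integer that is at least $C_2\Lambda$. The integrand in (11) is nonnegative and $p!\ge(p/3)^p$, so

$$\mathbb E\Theta\ge\exp(-Cp).$$

Since $\Lambda=mz/\log(2+z)$, a large $C_2$ ensures that $216m/p\le(2+z)^{-1/2}$. By (13),

$$\mathrm{KL}\lesssim Km\sum_{N\ge p}\Big(\frac{216m}p\Big)^N\lesssim n(2+z)^{-p/2}\le n^{1-C_2/2}\to0.$$

The bound in (12) is $O(1/K)=O(\log n/n)$. If $\exp(-Cp)\ge n^{-1/4}$, then (14) applies and gives $\mathcal R_{n,K}\gtrsim\exp(-Cp)$. Otherwise (10) gives $\mathcal R_{n,K}\gtrsim\exp(-2Cp)$. Because $p\le C_2\Lambda+2$, the lower bound follows in both cases.

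Finally, $\Lambda\gtrsim\log n$ if and only if $K=O(n/\log n)$, and $\Lambda\to\infty$ if and only if $K\le n^{1+o(1)}$. ∎
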